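\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Uniform consistency of MARCEDES: Score-based causal discovery without moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean absolute residual risk, the score behind the MARCEDES method for learning the directed acyclic graph (DAG) of a linear non-Gaussian structural equation model (SEM). Chaudhuri, Bhattacharya and Ni showed that, when the errors are integrable Gaussian scale mixtures, the true weighted DAG asymptotically has smaller risk than any one fixed competitor. We prove a finite-sample separation that holds for all competitors at once, grows quadratically away from the truth, and needs no moments. With $p$ variables, $n$ observations and additive slack $t\le1$, it fails with probability at most of order $\min\{1,p^2/(nt)\}$, and we give a matching lower bound. Furthermore, we show that among symmetric integrable error laws shared by all nodes, the risk identifies every DAG exactly when a Khinchin-type inequality holds. Finally, we prove that the global MARCEDES minimizer is consistent for a class of errors that includes the Cauchy law and some bounded laws.
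\end{abstract}

\section{Introduction}

Observational data generally determine a causal DAG only up to Markov equivalence. Linear SEMs with independent non-Gaussian errors are an important exception, because there the DAG itself is identifiable \cite{shimizu}. A likelihood score can exploit this only through a working model for the errors. It is therefore important to know when a misspecified score is still minimized near the truth, and how much data this takes.

Chaudhuri, Bhattacharya and Ni \cite{marcedes} use a Laplace working model. Their main theorem gives \emph{pairwise} consistency of the resulting risk for fixed $p$ and integrable Gaussian scale mixtures, and they leave consistency of their estimator open. The companion work \cite{lewis} proves posterior consistency over acyclic candidates, again for fixed $p$, assuming finite variances and bounded densities. Other recent work on heavy tails gives population guarantees for a known common error density \cite{shah} or for Student errors with finite variance \cite{francis}. High-dimensional guarantees are available for recursive procedures on sparse graphs, under moment conditions \cite{wang,zhao}.

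Related questions arise in independent component analysis (ICA). Superadditive scale functionals yield population contrasts through Hadamard's inequality \cite{huber,pham}. Hu and Huang \cite{hu} analyze an equivalent $\ell_1$ criterion for dictionary learning, under an exact scattering condition suited to sparse sources. Other estimators handle heavy tails in fixed dimension \cite{chen}, or have polynomial sample complexity given a moment of order greater than one \cite{anderson}. Auddy and Yuan \cite{auddy} obtain the minimax rate for ICA assuming more than eight moments. To our knowledge, no finite-sample separation is known for the Laplace risk with continuous errors.

\paragraph{Our contributions.} We strengthen the main theorem of \cite{marcedes} as follows.
\begin{itemize}
\item We remove its moment condition, and replace the pairwise limit by a finite-sample inequality that is uniform over all matrices, cyclic or not (Theorem~\ref{thm:unif}). The constants do not depend on the dimension, the true DAG or its weights.
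\item We show that the failure probability has the optimal order in $n$, $p$ and the slack simultaneously (Theorem~\ref{thm:sharp}).
\item We extend consistency beyond scale mixtures (Theorem~\ref{thm:gen}). For a common symmetric integrable error law, we find the exact range of validity of the pairwise theorem (Theorem~\ref{thm:iff}).
\item We establish estimation and DAG selection consistency for the global MARCEDES minimizer (Corollary~\ref{cor:marc}).
\end{itemize}

\section{Problem formulation}

\subsection{Structural equation model}

Let $p\ge2$ and $X=\cB X+\epsilon$, where the errors $\epsilon_1,\dots,\epsilon_p$ are independent and $\cB\in\bR^{p\times p}$ is a weighted DAG. We observe $n$ independent copies $X^{(i)}$ and write $\sfP_n$ for the average over the sample. The $j$th row of a matrix $B$ is $B_j^T$, the symbol $\circ$ is the entrywise product, $\|\cdot\|$ is the Euclidean norm, and $e_j$ is the $j$th basis vector. The set of matrices with zero diagonal is $\cM$.

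Throughout, $g,g_1,g_2,\dots$ are independent centered Gaussians normalized by $\sfE|g|=1$, so that $\sfE|\sum_ka_kg_k|=\|a\|$. The errors are Gaussian scale mixtures if $\epsilon_k=\sigma_kg_k$, with scales $\sigma_k>0$ independent of each other and of the Gaussians. We quantify non-degeneracy by a number $\kappa\in(0,1/2]$ such that, for every $k$ and some $\ell_k>0$,
\begin{equation}\label{eq:mix}
\epsilon_k=\sigma_kg_k,\qquad \sfP(\sigma_k\le\ell_k)\ge\kappa,\qquad \sfP(\sigma_k\ge(1+\kappa)\ell_k)\ge\kappa .
\end{equation}
Any finite collection of non-Gaussian scale mixtures satisfies \eqref{eq:mix} for some $\kappa$, however heavy the tails.

\subsection{Score-based learning with the mean absolute residual risk}

The risk of \cite{marcedes} is
\[
L_n(B)=-\log|\det(I-B)|+\sum_{j}\log\sfP_n|X_j-B_j^TX|,
\]
with $L_n(B)=+\infty$ if $I-B$ is singular. MARCEDES solves
\begin{equation}\label{eq:marc}
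\min_{B\in\cM}\;L_n(B)+\sum_j\lambda_j\|B_j\|_1+\lambda_Dh(B),
\end{equation}
where $h(B)=\operatorname{tr}(e^{B\circ B})-p$ is nonnegative and vanishes exactly on DAGs \cite{zheng}.

\paragraph{Pairwise consistency.} Put $W=(I-B)(I-\cB)^{-1}$, so that the residual vector is $W\epsilon$, and let $\mu_k=\sfE|\epsilon_k|$. For integrable errors, $L_n(B)-L_n(\cB)$ converges almost surely to
\[
\delta(B,\cB)=-\log|\det W|+\sum_j\log\big(\sfE|W_j^T\epsilon|/\mu_j\big).
\]
Theorem 1 of \cite{marcedes} states that $\delta(B,\cB)>0$ for $B\ne\cB$ when the errors are integrable non-Gaussian scale mixtures. It must be read with $B\in\cM$, as in the algorithm there, because $L_n$ does not change when the rows of $I-B$ are rescaled or permuted.

\paragraph{Distance to the truth.} A uniform bound has to respect this invariance. Let $m_k=\sfP_n|\epsilon_k|$ and $\bar\epsilon_k=\epsilon_k/m_k$. For invertible $W$, let $V$ have the rows $V_j=W_j\circ m/\|W_j\circ m\|$, and set
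\[
D_n(B)=\min\{\|V-\Pi\|_F:\ \Pi\text{ a signed permutation matrix}\}.
\]
Thus $V_j$ gives the composition of the $j$th residual in terms of the standardized errors. Since $\det(I-\cB)=1$,
\begin{equation}\label{eq:id}
L_n(B)-L_n(\cB)=-\log|\det V|+\sum_j\log N_n(V_j),\qquad N_n(v)=\sfP_n|v^T\bar\epsilon|,
\end{equation}
and the determinant term is nonnegative by Hadamard's inequality.

For $B\in\cM$, the equality $D_n(B)=0$ holds only at $B=\cB$. Indeed, it means that each row $j$ of $I-B$ is a multiple of row $\pi(j)$ of $I-\cB$, for some permutation $\pi$. Then $(I-\cB)_{\pi(j)j}\ne0$ for all $j$. Acyclicity forces $\pi$ to be the identity, and the unit diagonal fixes the multiples.

\section{Main results}

\paragraph{Uniform separation.} Our main result is the following. Its inequality is regarded as true when $L_n(B)=+\infty$.

\begin{theorem}[uniform consistency]\label{thm:unif}
Suppose that \eqref{eq:mix} holds. There are $c,C>0$, depending only on $\kappa$, such that for all $n$, $p$, weighted DAGs $\cB$ and $t\in(0,1]$,
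\[
\sfP\Big(L_n(B)-L_n(\cB)\ge c\,D_n(B)^2-t\ \text{ for all }B\in\bR^{p\times p}\Big)\ \ge\ 1-\frac{Cp^2}{nt}.
\]
\end{theorem}

Appendix~\ref{app:unif} contains the proof. For integrable errors and fixed $B\in\cM\setminus\{\cB\}$ of finite risk, $D_n(B)$ has a positive limit, so the theorem of \cite{marcedes} follows. If $p^2/n\to0$, then every estimator with $L_n(\hat B)\le L_n(\cB)$ satisfies
\[
D_n(\hat B)=O_p(p/\sqrt n).
\]
The root mean square error per row is then $O_p(\sqrt{p/n})$, which is the order of the minimax rate in \cite{auddy}. If $\sfE\epsilon_k^2\le K\mu_k^2$ for all $k$, one may also standardize by $\mu$ in place of $m$. By Chebyshev's inequality, this changes $D_n$ by at most a factor $6$, outside an event of probability $4Kp/n$.

Without moments, $m_k$ need not concentrate at any deterministic scale, and there is no population risk to compare with. We instead split each error vector into a shrunken multiple of itself and a remainder. The first part concentrates and supplies the curvature. The second is controlled by a bound on the overfit of least absolute deviations that holds for every design (Lemma~\ref{lem:lad}).

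\paragraph{Sharpness.} The probability bound is optimal up to the constant, even against DAGs with one edge and with the term $cD_n^2$ removed.

\begin{theorem}[matching lower bound]\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. For all $n,p\ge2$ and $t\in(0,1]$, there is a model satisfying \eqref{eq:mix} with $\kappa=1/4$ and bounded scales in which, with probability at least $c\min\{1,p^2/(nt)\}$, some single-edge DAG $B$ has $L_n(B)<L_n(\cB)-t$. For $t=1$, one may also require $D_n(B)>1/2$.
\end{theorem}

The construction is in Appendix~\ref{app:sharp}. Hence $p^2/n\to0$ is necessary and sufficient for separation to hold uniformly over this class of models. The obstruction is a birthday effect: two errors have an outlier in the same observation, and a spurious edge cancels one against the other.

\paragraph{Beyond scale mixtures.} Let $\cI=\{k:\mu_k<\infty\}$. Consider the strict Khinchin-type inequality
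\begin{equation}\label{eq:K}
\sfE\Big|\sum_{k\in\cI}a_k\epsilon_k/\mu_k\Big|>\|a\|\qquad\text{for all }a\in\bR^{\cI}\text{ with at least two nonzero entries}.
\end{equation}
It places no restriction on the non-integrable errors. Write $M_n=\sfP_n\|X\|_1$.

\begin{theorem}[general symmetric errors]\label{thm:gen}
Fix the model. Suppose that each error is symmetric, is not almost surely zero, and has $0$ in its support. Suppose also that \eqref{eq:K} holds.
\begin{enumerate}
\item[(i)] For each $B\in\cM\setminus\{\cB\}$, we have $\sfP(L_n(B)>L_n(\cB))\to1$.
\item[(ii)] If $\hat B\in\cM$ satisfies $L_n(\hat B)\le\inf L_n+o_p(1/M_n)$ and $h(\hat B)=O_p(1)$, then $\hat B\to\cB$ in probability. With probability tending to one, such a $\hat B$ can be chosen to minimize $L_n$ exactly.
\end{enumerate}
\end{theorem}

This is proved in Appendix~\ref{app:gen}. At the population level, the sufficiency of \eqref{eq:K} is the superadditivity argument of \cite{pham}. The new content of the next result is necessity.

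\begin{theorem}[exact range of pairwise consistency]\label{thm:iff}
Let all errors have the same symmetric law, with $0<\mu_k<\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:K} holds for every $p$.
\item[(b)] $\delta(B,\cB)>0$ for every $p$, every weighted DAG $\cB$ and every $B\in\cM\setminus\{\cB\}$.
\item[(c)] $\delta(B,\cB)>0$ for every $p$ and all weighted DAGs $B\ne\cB$.
\end{enumerate}
\end{theorem}

In particular, a hard acyclicity constraint does not enlarge the set of valid laws. For example, uniform errors have $\sfE|\epsilon_1+\epsilon_2|=\frac43\mu_1<\sqrt2\mu_1$, and the proof then produces a wrong DAG with $\delta<0$. Condition \eqref{eq:K} has a sufficient criterion that can be checked one error at a time.

\begin{proposition}\label{prop:class}
Suppose that each integrable error is symmetric, unimodal and non-Gaussian, with $\mu_k>0$ and
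\[
\sfE(s-|\epsilon_k|/\mu_k)_+^2\ge\sfE(s-|g|)_+^2\qquad\text{for all }s>0 .
\]
Then \eqref{eq:K} holds. The hypothesis is met by all integrable non-Gaussian scale mixtures, and also by the product of two independent uniform variables on $[-1,1]$.
\end{proposition}

The last example is bounded, so it is not a Gaussian scale mixture. Both results are proved in Appendix~\ref{app:iff}.

\paragraph{Consistency of MARCEDES.} We finally turn to the penalized problem. The proof is in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:marc}
In the setting of Theorem~\ref{thm:gen}, let the penalty parameters be positive with $\bar\lambda:=\max_j\lambda_j=O_p(\lambda_D)$. Assume either that $M_n\lambda_D=o_p(1)$, or that all errors are integrable and $\bar\lambda=o_p(1)$. Then \eqref{eq:marc} has a global minimizer with probability tending to one, and any such minimizer $\hat B$ converges to $\cB$ in probability. Thresholding $\hat B$ at a fixed positive level below the smallest nonzero $|\cB_{jk}|$ therefore selects the true DAG consistently.

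If, moreover, the errors are integrable, \eqref{eq:mix} holds and $\bar\lambda=O_p(n^{-1/2})$, then $\|\hat B-\cB\|_F=O_p(n^{-1/2})$.
\end{corollary}

\section{Discussion}

The mean absolute residual risk separates the true DAG from all competitors without any moment condition, and in the worst case it does so exactly when $n$ is large compared with $p^2$. In fixed dimension, what limits the score is the shape condition \eqref{eq:K}, and heavy tails do not violate it.

Some questions remain. Our results concern global minimizers and do not show that a gradient method finds one. Theorem~\ref{thm:sharp} is a lower bound for this score, not for all estimators, and light tails or sparsity may allow smaller samples. For errors with different laws, we prove only that \eqref{eq:K} is sufficient.

\paragraph{Broader impact.} The negative results point to two ways in which the score can mislead: flat error laws such as the uniform, and coincident outliers. Both are worth checking before an estimated edge is given a causal interpretation.

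\appendix
\section{Theoretical results}

For $j\in[p]$ and vectors $a$ with $a_j=0$, write
\[
f_j(s)=|\epsilon_j+s|-|\epsilon_j|,\qquad F_j(a)=\sfP_nf_j(a^T\epsilon),
\]
and put $f_0(s)=|s|$. Each $f_j$ is convex, $1$-Lipschitz and zero at the origin. The symbols $\xi_1,\xi_2,\dots$ denote independent uniform signs.

\subsection{Proof of Theorem \ref{thm:unif}}\label{app:unif}

Here $c,C$ depend only on $\kappa$, and $C_\rho$ may also depend on $\rho$. We may assume $p^2\le c_0n$ for a small $c_0=c_0(\kappa)$, chosen last, since otherwise the claim is trivial for large $C$. Put $q=n^{-3/4}$. Then
\[
q\le pq\le p^{3/2}q\le c_0^{3/4},\qquad (pq)^2\le p/n .
\]

Write $\sigma_k=Q_k(\omega_k)$, with $Q_k$ nonincreasing and $\omega_k$ uniform on $(0,1)$. Define
\[
T_k=\{\omega_k\le q\},\qquad\tau_k=Q_k(q),\qquad s_k=\min\{\sigma_k,\tau_k\}.
\]
By \eqref{eq:id}, the claim depends on the errors only through $\bar\epsilon$. We may therefore rescale them so that $\sfE s_k=1$, which gives $\tau_k\le1/q$. Split
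\[
m_k=b_k+o_k,\qquad b_k=\sfP_n[s_k|g_k|],\qquad o_k=\sfP_n[(\sigma_k-s_k)|g_k|].
\]
Let $A$ be one of the sets $A_0=[p]$ and $A_j=[p]\setminus\{j\}$. Within each observation, set
\[
\alpha=\min\{1,\min_{k\in A}\tau_k/\sigma_k\},\qquad y_k=\alpha\epsilon_k,\qquad z_k=(1-\alpha)\epsilon_k\qquad(k\in A).
\]
Vectors multiplying $y$ or $z$ are always supported on $A$. For $k\in A$,
\begin{equation}\label{eq:alpha}
\alpha\sigma_k\le s_k,\quad\text{with equality unless $T_l$ occurs for some $l\ne k$.}
\end{equation}
Finally, let $d(a)$ be the Euclidean distance from $a$ to the union of the coordinate axes, and put
\[
\psi(r)=\sqrt{1+r^2}-1,\qquad\Phi(a)=\sum_k\sfE\psi(a_ks_k),\qquad\beta=\kappa^2/3 .
\]
The first two lemmas treat $y$, and the next two treat $z$.

\begin{lemma}\label{lem:pop}
For $a\ne0$,
\begin{align}
\Phi(a)&\ge\tfrac12(1+\beta^2-4\|a\|^2)\|a\|^2,\label{eq:p1}\\
\sfE|a^Ty|&\ge(1-p^{3/2}q)\|a\|+\beta^2d(a)^2/(4\|a\|),\label{eq:p2}\\
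\sfE f_j(a^Ty)&\ge(1-q)(1-pq-\Phi(a))\,\Phi(a)\qquad(A=A_j,\ 0\le j\le p).\label{eq:p3}
\end{align}
\end{lemma}

\begin{proof}
Since $q<\kappa$, the variable $s_k$ satisfies both probability bounds in \eqref{eq:mix}. Let $M=Q_k(1/2)$, a median of $s_k$, and $\beta_k=\sfE|s_k-M|$. Use the first bound if $M\ge(1+\kappa/2)\ell_k$, and the second otherwise. In either case $\beta_k\ge M\kappa^2/(2+\kappa)$. As $M\ge1-\beta_k$, this gives $\beta_k\ge\beta$.

Given the sign $\xi_k$ of $1/2-\omega_k$, the mean of $s_k$ is $1+\beta_k\xi_k$. Jensen's inequality therefore gives, for convex $H:\bR^p\to\bR$,
\begin{equation}\label{eq:cx}
\sfE H(s_1,\dots,s_p)\ge\sfE H(1+\beta\xi_1,\dots,1+\beta\xi_p).
\end{equation}
We could lower $\beta_k$ to $\beta$ here because the expectation is even and convex in $\beta_k$. Together with $\psi(r)\ge r^2/2-r^4/8$, this proves \eqref{eq:p1}.

For \eqref{eq:p2}, take $\|a\|=1$ and $u_k=a_k(1+\beta\xi_k)$. Then $\sfE\,a^Tu=1$ and $0\le a^Tu\le\|u\|\le2$. Hence
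\[
\sfE\|u\|-1\ge\tfrac14\sfE\big[\|u\|^2-(a^Tu)^2\big]=\tfrac14\beta^2\Big(1-\sum_ka_k^4\Big)\ge\tfrac14\beta^2d(a)^2 .
\]
By \eqref{eq:alpha} and independence, $\sfE(s_k-\alpha\sigma_k)\le pq$. So $\sfE|a^Ty|=\sfE\|a\circ\alpha\sigma\|\ge\sfE\|a\circ s\|-pq\|a\|_1$, and \eqref{eq:cx} gives \eqref{eq:p2}.

For \eqref{eq:p3}, put $r_k=|a_k|\alpha\sigma_k$, $r=(\sum_kr_k^2)^{1/2}$ and $S_k=\sum_{l\ne k}\psi(a_ls_l)$. Subadditivity of $x\mapsto\sqrt{1+x}-1$ gives $\sqrt{1+r^2}\le\sqrt{1+r_k^2}+S_k$. With \eqref{eq:alpha}, this yields
\[
\psi(r)=\sum_k\frac{r_k^2}{1+\sqrt{1+r^2}}\ge\sum_k\frac{\psi(r_k)}{1+S_k}\ge\sum_k\psi(a_ks_k)\Big(1-S_k-\sum_{l\ne k}\one_{T_l}\Big).
\]
By independence, $\sfE\psi(r)\ge(1-pq-\Phi(a))\Phi(a)$. This settles $j=0$, since $\sfE|a^Ty|=\sfE r\ge\sfE\psi(r)$.

For $j\ge1$, we have $\sfE f_j(a^Ty)=\sfE[(\sigma_j^2+r^2)^{1/2}-\sigma_j]$, with $r$ independent of $\omega_j$. The integrand is nonnegative, nonincreasing and convex in $\sigma_j$, and $\sfE[\sigma_j\mid T_j^c]\le1$. Restricting to $T_j^c$ and applying Jensen's inequality gives the lower bound $(1-q)\sfE\psi(r)$.
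\end{proof}

The next lemma uses an offset empirical process, in the spirit of \cite{liang}.

\begin{lemma}\label{lem:off}
For $\rho\in(0,1]$, $0\le j\le p$ and $A=A_j$, let
\[
\Xi_j(\rho)=\sup_{\Phi(a)\le1}\big\{(\sfE-\sfP_n)f_j(a^Ty)-\rho\Phi(a)\big\}\ge0 .
\]
Then $\sfE\,\Xi_j(\rho)\le C_\rho p/n$. Also, $\sfP(\max_k|b_k-1|>\rho)\le C_\rho p/n$.
\end{lemma}

\begin{proof}
We use the following contraction principle \cite[Lemma 5]{meir}. For $1$-Lipschitz $\varphi_i$ and arbitrary functions $H,u_i$,
\[
\sfE\sup_a\Big\{H(a)+\sum_i\xi_i\varphi_i(u_i(a))\Big\}\le\sfE\sup_a\Big\{H(a)+\sum_i\xi_iu_i(a)\Big\}.
\]
Let $\nu_k^2=\sfE s_k^2\ge q\tau_k^2$ and $\eta_k=|\sum_i\xi_iy_k^{(i)}|/(n\nu_k)$. Since $\psi(r)\ge r^2/(2+|r|)$, the number $x=|a_k|\nu_k$ satisfies
\[
\sfE\psi(a_ks_k)\ge\frac{x^2}{2+x/\sqrt q}\ge\tfrac13\min\{x^2,\sqrt q\,x\}.
\]
In particular, $x\le3/\sqrt q$ when $\Phi(a)\le1$. Symmetrization and contraction now give
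\begin{align*}
\sfE\,\Xi_j(\rho)&\le2\sum_{k\in A}\sfE\sup_{0\le x\le3/\sqrt q}\Big\{x\eta_k-\frac\rho6\min\{x^2,\sqrt q\,x\}\Big\}\\
&\le2\sum_{k\in A}\sfE\Big[\frac{3\eta_k^2}{2\rho}+\frac{3\eta_k}{\sqrt q}\one\{\eta_k>\rho\sqrt q/6\}\Big].
\end{align*}
For integers $r\ge2$, we have $\sfE|y_k/\nu_k|^r\le q^{1-r/2}\sfE|g|^r$. Thus $\sfE\eta_k^2\le C/n$, and Bernstein's inequality gives $\sfP(\eta_k>\rho\sqrt q/6)\le2e^{-c\rho^2nq}$. Since $nq=n^{1/4}$, the first claim follows by Cauchy--Schwarz.

Similarly, $\sfE(s_k|g_k|)^r\le q^{1-r}\sfE|g|^r$ gives $\sfP(|b_k-1|>\rho)\le2e^{-c\rho^2nq}$, which proves the second claim.
\end{proof}

The proof of the next lemma combines two known ideas: counting interpolated points to measure the degrees of freedom of quantile regression \cite{li}, and majorization of normalized samples \cite{mop}.

\begin{lemma}\label{lem:lad}
Let $\zeta\in\bR^n$ have iid coordinates with a symmetric unimodal density. Let $U\subset\bR^n$ be a fixed subspace of dimension at most $p$, and put $\Delta(\zeta)=\min_{S\in U}\|\zeta-S\|_1$. Then
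\[
\sfE\big[1-\Delta(\zeta)/\|\zeta\|_1\big]\le6p/n .
\]
\end{lemma}

\begin{proof}
First let $u$ be uniform on $[-1,1]^n$. For $\eta>0$, let $\hat S$ minimize $\|u-S\|_1+\eta\|S\|^2$ over $U$. Fix $i$ and condition on the other coordinates of $u$.

As a function of $u_i$, the fitted value $\hat S_i$ is the projection of $u_i$ onto a compact interval $J$. If $S_i$ vanishes on $U$, take $J=\{0\}$. Otherwise, partial minimization shows that $\hat S_i$ minimizes $\chi(s)+|u_i-s|$ for a strongly convex $\chi$ that does not depend on $u_i$. The endpoints of $J$ are then the minimizers of $\chi(s)\pm s$. By convexity and symmetry,
\[
\sfE\big[|u_i|-|u_i-\hat S_i|\big]\le\sfE[\operatorname{sign}(u_i)\hat S_i]\le\tfrac12\operatorname{length}(J\cap[-1,1])=\sfP(\hat S_i=u_i).
\]
Almost surely, no vector of $U$ agrees with $u$ in more than $p$ coordinates. Summing over $i$ and letting $\eta\downarrow0$ gives $\sfE[\|u\|_1-\Delta(u)]\le p$. Chebyshev's inequality gives $\sfP(\|u\|_1<n/4)\le4/(3n)$, so the lemma holds for $u$.

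In general, write $\zeta_i=\xi_iQ(v_i)$, where the $v_i$ are iid uniform on $(0,1)$ and $Q$ is the quantile function of $|\zeta_1|$. By unimodality, $Q$ is convex with $Q(0+)=0$, so $Q(v)/v$ is nondecreasing. Sort the probability vectors $x=Q(v)/\|Q(v)\|_1$ and $x'=v/\|v\|_1$ in decreasing order. Their difference changes sign at most once, from positive to negative. Hence $x$ majorizes $x'$, so $x'$ is a convex combination of permutations of $x$.

The average of $\Delta$ over all signed permutations of its argument is convex and permutation invariant. It is therefore at least as large at $x$ as at $x'$. Taking expectations gives $\sfE[\Delta(\zeta)/\|\zeta\|_1]\ge\sfE[\Delta(u)/\|u\|_1]$.
\end{proof}

Let $R$ be the set of observations in which some $T_k$ occurs. Note that $z$ vanishes outside $R$.

\begin{lemma}\label{lem:coll}
There are random variables $\Gamma_k\ge0$ with $\sfE\Gamma_k^2\le8p/n$ and the following property. For every $w\in\bR^p$ and every array with $|u_k^{(i)}|\le|\epsilon_k^{(i)}|\one\{i\in R\}$,
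\[
\sfP_n|w^Tu|\ge\sum_k|w_k|\big(\sfP_n|u_k|-2m_k\Gamma_k\big).
\]
\end{lemma}

\begin{proof}
Let $x_{ik}=|\epsilon_k^{(i)}|/(nm_k)$, so that $\sum_ix_{ik}=1$. Put
\[
J_{ik}=\one\{\max_{l\ne k}x_{il}\ge x_{ik}\},\qquad\Gamma_k=\sum_{i\in R}x_{ik}J_{ik}.
\]
For each $i$, at most one $k$ has $J_{ik}=0$. The triangle inequality gives $|w^Tu^{(i)}|\ge\sum_k|w_ku_k^{(i)}|(1-2J_{ik})$, and averaging proves the stated bound.

Now condition on all variables with index $k$. At most $p/x$ observations have $\max_{l\ne k}x_{il}\ge x$. By exchangeability, the conditional expectations satisfy
\[
\sfE J_{ik}\le\frac{p}{nx_{ik}},\qquad\sfE J_{ik}J_{i'k}\le\frac{p^2}{n(n-1)x_{ik}x_{i'k}}\quad(i\ne i').
\]
We have $\Gamma_k\le\Gamma'+\Gamma''$, where $\Gamma'$ sums over the $K$ observations in which $T_k$ occurs, and $\Gamma''$ over those in which some other $T_l$ occurs. In each of $\sfE\Gamma'^2$ and $\sfE\Gamma''^2$, the diagonal terms contribute at most $p/n$. The off-diagonal terms of $\sfE\Gamma'^2$ contribute at most $p^2\sfE[K(K-1)]/(n(n-1))=(pq)^2$. Those of $\sfE\Gamma''^2$ contribute at most $(pq)^2$, by independence after bounding $J_{ik}$ by $1$. Thus $\sfE\Gamma_k^2\le4(p/n+(pq)^2)\le8p/n$.
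\end{proof}

By \eqref{eq:alpha}, $\sfP_n|z_k|\ge o_k$ for $k\in A$. We now bound $N_n$ from below, first near the axes and then away from them.

\begin{lemma}\label{lem:near}
There are $\theta=\theta(\kappa)\in(0,1/16]$ and random variables $Y_j\ge0$ with $\sfE Y_j\le Cp/n$ such that the following holds with probability at least $1-Cp^2/n$. For every $j$ and every unit vector $v$ within distance $\theta$ of the $j$th axis,
\[
N_n(v)\ge1+\beta^2d(v)^2/12-Y_j .
\]
\end{lemma}

\begin{proof}
Let $c_1=\beta^2/24$, $c_2=\sqrt{c_1}/8$ and $\Xi_j=\Xi_j(c_1)$, and take $c_0$ so small that $pq\le c_1$. Fix $\rho\in(0,1/4]$ with
\[
(1+\beta^2/2)(1-\rho)^3(1+\rho)^{-2}\ge1+\beta^2/4,
\]
and set $\theta=\min\{c_2/4,\rho/8\}$. By Lemmas~\ref{lem:off} and~\ref{lem:coll} and Markov's inequality, with probability at least $1-Cp^2/n$,
\[
\max_j\Xi_j\le c_1/8,\qquad\max_k|b_k-1|\le\rho,\qquad\|\Gamma\|\le\rho/4 .
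\]
Work on this event, fix $j$, and take $A=A_j$. Convexity gives $f_j(s)\ge f_j(\alpha s)+f_j((1-\alpha)s)$. Hence
\[
F_j(a)\ge G(a)+Z(a),\qquad G(a)=\sfP_nf_j(a^Ty),\qquad Z(a)=\sfP_nf_j(a^Tz).
\]

\emph{The term $G$.} On the convex body $\{a:\Phi(a)\le c_1,\ \|a\|^2\le c_1\}$, the bounds \eqref{eq:p3} and \eqref{eq:p1} give
\[
G(a)\ge(1-4c_1)\Phi(a)-\Xi_j\ge\tfrac12(1+\beta^2/2)\|a\|^2-\Xi_j .
\]
On its boundary $\Phi(a)\ge c_1/2$, so $G(a)\ge c_1/8$. As $G$ is convex and $G(0)=0$, we get $G(a)\ge c_2\|a\|$ outside the body. Thus, for all $a$,
\begin{equation}\label{eq:G}
G(a)\ge\min\{\tfrac12(1+\beta^2/2)\|a\|^2,\ c_2\|a\|\}-\Xi_j .
\end{equation}

\emph{The term $Z$.} The vector $z$ is independent of $\epsilon_j$. Apply Lemma~\ref{lem:lad} conditionally, with $U=\{(a^Tz^{(i)})_{i\le n}:a\in\bR^A\}$. It shows that $\Omega_j=-\inf_aZ(a)/m_j\ge0$ has mean at most $6p/n$. Next apply Lemma~\ref{lem:coll} with $w=e_j+a$, $u_j=\epsilon_j\one_R$ and $u_k=z_k$ for $k\ne j$. Writing $x=\|a\circ m\|/m_j$, we obtain the two bounds
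\begin{equation}\label{eq:Z}
Z(a)/m_j\ge-\Omega_j,\qquad Z(a)/m_j\ge\|a\circ o\|_1/m_j-\rho x/2-2\Gamma_j .
\end{equation}

\emph{Combining the terms.} Put $Y_j=2\Xi_j+\Omega_j+64\Gamma_j^2/\rho^2$. We claim that
\begin{equation}\label{eq:F}
F_j(a)/m_j\ge\tfrac12(1+\beta^2/4)x^2-Y_j\qquad\text{whenever }x\le2\theta .
\end{equation}
Note that $m_j\ge1-\rho$. Suppose first that $\|a\circ o\|_1\le\rho xm_j$. Then $\|a\|\ge\frac{1-\rho}{1+\rho}xm_j$, and in particular $c_2\|a\|/m_j\ge c_2x/2\ge x^2$. The claim follows from \eqref{eq:G}, the choice of $\rho$ and the first bound in \eqref{eq:Z}.

Suppose next that $\|a\circ o\|_1>\rho xm_j$. Here we use only $G(a)\ge-\Xi_j$. If $x\ge8\Gamma_j/\rho$, the second bound in \eqref{eq:Z} gives $Z(a)/m_j\ge\rho x/4\ge x^2$. Otherwise the first gives $Z(a)/m_j\ge x^2-64\Gamma_j^2/\rho^2-\Omega_j$. This proves \eqref{eq:F}.

A vector $v$ as in the statement is proportional to $(e_j+a)\circ m$ for some $a$ with $d(v)\le x\le2\theta$. Since
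\begin{equation}\label{eq:NF}
N_n(v)=\frac{1+F_j(a)/m_j}{\sqrt{1+x^2}}
\end{equation}
and $1\le\sqrt{1+x^2}\le1+x^2/2\le3/2$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:far}
With probability at least $1-Cp^2/n$, every unit vector $v$ with $d(v)\ge\theta$ satisfies $N_n(v)\ge1+c$.
\end{lemma}

\begin{proof}
Take $A=A_0$ and a new constant $\rho\le\theta/6$, to be fixed below. Let $c_0$ be so small that $p^{3/2}q\le\rho$. With probability at least $1-C_\rho p^2/n$, each of $\Xi_0(\rho)$, $\max_k|b_k-1|$ and $\|\Gamma\|$ is at most $\rho$. Work on this event.

If $\Phi(w)=1/2$, then $(\sfE-\sfP_n)|w^Ty|\le2\rho$, while $\sfE|w^Ty|\ge1/8$ by \eqref{eq:p3}. By homogeneity, $\sfP_n|w^Ty|\ge(1-16\rho)\sfE|w^Ty|$ for all $w$.

Write $v=w\circ m$. Then $\|w\|\le2$ and $\|v-w-w\circ o\|\le2\rho$. Since $|w^T\epsilon|=|w^Ty|+|w^Tz|$, the bound \eqref{eq:p2} and Lemma~\ref{lem:coll} give
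\[
N_n(v)\ge\|w\|+\beta^2d(w)^2/8+\|w\circ o\|_1-C\rho .
\]
Next, $\|v\|_\infty=(1-d(v)^2)^{1/2}\le1-\theta^2/2$, so
\[
1=v^Tv\le\|w\|+(1-\theta^2/2)\|w\circ o\|_1+2\rho .
\]
Therefore $N_n(v)\ge1+\beta^2d(w)^2/8+\theta^2\|w\circ o\|_1/2-C\rho$. As $d$ is $1$-Lipschitz, $\theta\le d(w)+\|w\circ o\|_1+2\rho$. So one of $d(w)$ and $\|w\circ o\|_1$ is at least $\theta/3$, and a sufficiently small $\rho=\rho(\kappa)$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unif}]
With probability at least $1-Cp^2/(nt)$, the conclusions of Lemmas~\ref{lem:near} and~\ref{lem:far} hold and $\sum_kY_k\le t/2$. On this event, consider any $B$ with $I-B$ invertible.

For each axis that has a row of $V$ within distance $\theta$, choose one such row as its \emph{representative}, and call the other such rows \emph{duplicates}. Call the remaining rows \emph{far}. A far row has $\log N_n(V_j)\ge c$. Since $Y_k\le1/2$, a row near the $k$th axis has
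\[
\log N_n(V_j)\ge c\,d(V_j)^2-2Y_k\ge-1 .
\]
Each duplicate lies within $2\theta$ of the line through its representative. Gram--Schmidt orthogonalization, with the representatives taken first, shows that $-\log|\det V|$ is at least $\log(1/(2\theta))\ge2$ times the number of duplicates. By \eqref{eq:id},
\[
L_n(B)-L_n(\cB)\ge c\sum_{\text{representatives}}d(V_j)^2+c\,\#\{\text{other rows}\}-t .
\]
Match each representative with its nearest signed basis vector, and complete the matching to a signed permutation matrix $\Pi$. Then $\|V_j-\Pi_j\|^2\le2d(V_j)^2$ for representatives, and $\|V_j-\Pi_j\|^2\le4$ for the other rows. This proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

The event in question grows as $t$ decreases, so we may assume $t\ge\min\{1,p^2/n\}$. Then $nt\ge2$. Take $\cB=0$, and partition $[p]$ into sets $J$ and $K$ of size at least $p/3$. Let each scale equal a large number $M$ with probability $1/(4nt)$ on $J$, and with probability $1/n$ on $K$. Otherwise let it equal $1$ or $2$, with equal probabilities. Then \eqref{eq:mix} holds with $\kappa=1/4$ and $\ell_k=1$.

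Couple these models over $M$. As $M\to\infty$, the ratio $\epsilon_k^{(i)}/M$ tends to a limit $u_{ik}$, which is $g_k^{(i)}$ if the scale $M$ was drawn and $0$ otherwise. For $j\in J$, let
\[
H_j=\Big\{i:\ |u_{ij}|\ge1,\ \sum_{i'\ne i}|u_{i'j}|<\frac1{2t}\Big\}.
\]
Then $|H_j|\le2/t$, and Markov's inequality gives $\sfP(i\in H_j)\ge\sfP(|g|\ge1)/(8nt)$.

For $j\in J$ and $k\in K$, let $E_{jk}$ be the event that $u_{ik}\ne0$ for exactly one $i$, and that this $i$ lies in $H_j$. Since $(1-1/n)^{n-1}\ge1/e$, we have $\sfP(E_{jk})\ge c/(nt)$. For distinct pairs, $\sfP(E_{jk}\cap E_{j'k'})\le4/(nt)^2$. To see this, condition on the variables in $J$ if $k\ne k'$, and on variable $k$ otherwise. By the second moment method, some $E_{jk}$ occurs with probability at least $c\min\{1,p^2/(nt)\}$.

On $E_{jk}$, take $B=(\epsilon_j^{(i)}/\epsilon_k^{(i)})e_je_k^T$, and let $x=|u_{ij}|/\sum_{i'}|u_{i'j}|>2t/(1+2t)$. As $M\to\infty$,
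\[
L_n(B)-L_n(0)\to\log(1-x)<-\log(1+2t)<-t,\qquad d(V_j)\to\frac{x}{\sqrt{1+x^2}} .
\]
For $t=1$, the last limit exceeds $1/2$, and $D_n(B)\ge d(V_j)$. By Fatou's lemma, a sufficiently large finite $M$ retains at least half of the probability. \qed

\subsection{Proof of Theorem \ref{thm:gen}}\label{app:gen}

Constants may now depend on the model, and all limits are in probability. We have $m_k\to\mu_k\in(0,\infty]$. We set $\bar\epsilon_k=0$ on the asymptotically negligible event $m_k=0$.

\begin{lemma}\label{lem:fixed}
\begin{enumerate}
\item[(a)] Uniformly on the unit sphere,
\[
N_n(v)\to N(v):=\sum_{k\notin\cI}|v_k|+\sfE\Big|\sum_{k\in\cI}v_k\epsilon_k/\mu_k\Big| .
\]
On the sphere $N\ge1$, with equality only at the vectors $\pm e_k$.
\item[(b)] For each $\eta\in(0,1]$ there is $c_\eta>0$ such that, with probability tending to one, $F_j(a)\ge c_\eta\|a\circ m\|$ for all $j$ and all $a$ with $a_j=0$ and $\|a\|\ge\eta$.
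\end{enumerate}
\end{lemma}

\begin{proof}
For real numbers $u_k$, isolating the one of largest modulus gives
\begin{equation}\label{eq:min}
0\le\sum_k|u_k|-\Big|\sum_ku_k\Big|\le2\sum_{k<l}\min\{|u_k|,|u_l|\}.
\end{equation}
Let $l\notin\cI$ and $k\ne l$. For every $T>0$,
\[
\sfP_n\min\{|\bar\epsilon_k|,|\bar\epsilon_l|\}\le T/m_l+\sfP_n\big[|\bar\epsilon_k|\one\{|\epsilon_l|>T\}\big].
\]
The last term has mean at most $\sfP(|\epsilon_l|>T)$, and $m_l\to\infty$. Hence the left side is $o_p(1)$. Apply \eqref{eq:min} with the integrable coordinates merged into a single term, and use the uniform law of large numbers for that term. This gives the convergence in (a). The rest of (a) follows from \eqref{eq:K}.

For (b), put $Y=|\epsilon_j|+\sum_{k\in\cI}|\epsilon_k|$ and let $l\notin\cI\cup\{j\}$. For $x\ge0$ and $T,K>0$,
\[
\sfP_n\min\{x|\bar\epsilon_l|,Y\}\le xT/m_l+K\,\sfP_n\one\{|\epsilon_l|>T\}+x\,\sfP_n\big[|\bar\epsilon_l|\one\{Y>K\}\big].
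\]
The last average has mean at most $\sfP(Y>K)$. Let $n$, $T$ and $K$ tend to infinity, in this order. It follows that the left side is $o_p(1)(1+x)$, uniformly in $x$.

Let $a_\cI$ be the part of $a$ supported on $\cI$, and put $x_a=\sum_{l\notin\cI}|a_l|m_l$. By \eqref{eq:min}, uniformly on $\|a\|=\eta$,
\[
F_j(a)\ge F_j(a_\cI)+x_a-o_p(1)(1+x_a).
\]
By symmetry and the uniform law of large numbers, $F_j(a_\cI)\to\sfE(|a_\cI^T\epsilon|-|\epsilon_j|)_+$. This limit is continuous in $a_\cI$. It is positive for $a_\cI\ne0$, because $0$ is in the support of $\epsilon_j$. So it is bounded away from zero when $\|a_\cI\|\ge\eta/2$, while $x_a\to\infty$ uniformly when $\|a_\cI\|<\eta/2$.

In both cases, with probability tending to one, $F_j(a)\ge c(1+x_a)\ge c_\eta\|a\circ m\|$ on $\|a\|=\eta$. Convexity extends the last bound to $\|a\|\ge\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
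(i) We may assume that $W$ is invertible. Since $B\ne\cB$, some row of $W$ has at least two nonzero entries. Rows with only one contribute zero to the sum in \eqref{eq:id}. It therefore suffices to fix $w$ with at least two nonzero entries and show that $\sfP(N_n(v)>1)\to1$ for $v=w\circ m/\|w\circ m\|$.

Choose $j$ to maximize $|w_j|m_j$, write $w=w_j(e_j+a)$, and put $x=\|a\circ m\|/m_j$. Then $\|a\|\ge\eta$ for some $\eta\in(0,1]$ depending only on $w$. If $x\le c_\eta$, then \eqref{eq:NF} and Lemma~\ref{lem:fixed}(b) give $N_n(v)\ge(1+c_\eta x)/\sqrt{1+x^2}>1$. Otherwise $\|v\|_\infty\le(1+c_\eta^2)^{-1/2}$, and Lemma~\ref{lem:fixed}(a) applies.

(ii) The rows of any invertible matrix can be permuted and rescaled to give a unit diagonal. So the infimum of $L_n$ is the same over $\cM$ as over all matrices. Suppose for now only that $L_n(\hat B)\le\inf L_n+o_p(1/M_n)$. Then $L_n(\hat B)\le L_n(\cB)+o_p(1)$. By \eqref{eq:id}, Lemma~\ref{lem:fixed}(a) and compactness, $D_n(\hat B)\to0$. Hence we can permute and rescale the rows of $(I-\hat B)(I-\cB)^{-1}$ to obtain a matrix $W$ with unit diagonal and
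\[
H:=\diag(m)^{-1}W\diag(m)\to I .
\]

We next show that $W\to I$. Write $W_j=e_j+a$ and $x=\|a\circ m\|/m_j=o_p(1)$. Replacing this row by $e_j$ multiplies the determinant by
\[
(W^{-1})_{jj}=(H^{-1})_{jj}=1-\sum_{k\ne j}H_{jk}(H^{-1})_{kj}=1+o_p(1)x .
\]
If $\|a\|\ge\eta$, then by Lemma~\ref{lem:fixed}(b) the replacement lowers the risk by at least
\[
\log(1+c_\eta x)-o_p(1)x\ge c_\eta x/2\ge c/M_n,
\]
with probability tending to one. The last step uses $m_j\le CM_n$ and the fact that $\min_km_k$ is bounded away from zero. Near-optimality thus forces $\sfP(\|a\|\ge\eta)\to0$ for each $\eta$. Consequently $S:=W(I-\cB)\to I-\cB$.

For some permutation $\pi$, we have $(I-\hat B)_{jk}=S_{\pi(j)k}/S_{\pi(j)j}$. If $\pi$ has a cycle $\mathcal C$ of length at least two, then
\[
h(\hat B)\ge\frac1{p!}\prod_{j\in\mathcal C}\hat B_{j\pi(j)}^2=\frac1{p!}\prod_{j\in\mathcal C}\frac{S_{\pi(j)\pi(j)}^2}{S_{\pi(j)j}^2}.
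\]
For each possible cycle, the product of the numerators tends to $1$. The product of the denominators tends to $0$, because $\cB$ is acyclic. So $h(\hat B)=O_p(1)$ forces $\pi$ to be the identity with probability tending to one, and $\hat B\to\cB$.

Finally, when $N_n>0$ on the sphere, the right side of \eqref{eq:id} is lower semicontinuous on the compact set of matrices with unit rows. The infimum is then attained. Construct $S$ as above from a minimizer, and rescale its rows to have unit diagonal. This gives an exact minimizer $B^*\in\cM$ with $B^*\to\cB$, and hence $h(B^*)\to0$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:iff} and Proposition \ref{prop:class}}\label{app:iff}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Normalize $\mu_k=1$. Assume (a), and let $B\in\cM\setminus\{\cB\}$. If $W$ is singular, then $\delta=+\infty$. Otherwise some row of $W$ has at least two nonzero entries, so $\prod_j\sfE|W_j^T\epsilon|>\prod_j\|W_j\|\ge|\det W|$. This proves (b), which implies (c).

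If (a) fails, there are $r\ge2$ and nonzero $a_1,\dots,a_r$ with $\sfE|\sum_ka_k\epsilon_k|\le\|a\|$. Let $p=2^r$ and consider the Jordan--Wigner matrices
\[
E_k=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(k-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(r-k)},\qquad k\in[r].
\]
These are symmetric, pairwise anticommuting signed permutation matrices with disjoint supports. Hence $O=\sum_ka_kE_k$ satisfies $O^TO=\|a\|^2I$, and the nonzero entries of each row are $\pm a_1,\dots,\pm a_r$.

Gaussian elimination with row pivoting gives $\Lambda\Pi O=LU$. Here $\Lambda$ is invertible and diagonal, $\Pi$ is a permutation matrix, and $L$ and $U$ are unit lower and unit upper triangular. Put $B=I-L$ and $\cB=I-U^{-1}$. Both are weighted DAGs, and they differ because $W=\Lambda\Pi O\ne I$. By symmetry of the errors,
\[
\delta(B,\cB)=p\log\frac{\sfE|\sum_ka_k\epsilon_k|}{\|a\|}\le0,
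\]
so (c) fails.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:class}]
We use two classical facts, due to Khinchin and Wintner respectively \cite{dj}. Symmetric unimodal laws are the mixtures of uniform laws on intervals $[-s,s]$ with $s\ge0$, and they are closed under convolution.

Normalize $\mu_k=1$. If $U_s$ is uniform on $[-s,s]$, then $\sfE|x+U_s|=|x|+(s-|x|)_+^2/(2s)$. The hypothesis therefore gives $\sfE|a_k\epsilon_k+Y|\ge\sfE|a_kg_k+Y|$ for every independent, integrable, symmetric unimodal $Y$. Replacing the errors with $a_k\ne0$ by Gaussians, one at a time, gives $\sfE|a^T\epsilon|\ge\|a\|$.

In the last replacement $Y$ is a non-degenerate Gaussian, whose mixing density is positive on $(0,\infty)$. The continuous function $s\mapsto\sfE(s-|\epsilon_k|)_+^2$ determines the law of $|\epsilon_k|$, so the hypothesis is strict on some interval. The last replacement is therefore strict, and \eqref{eq:K} follows.

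Scale mixtures satisfy the hypothesis by Jensen's inequality in $\sigma_k$. For the product of two uniforms, $Y=|\epsilon_k|/\mu_k$ has density $\frac14\log(4/x)$ on $(0,4)$. For $s\le4$,
\[
\sfE(s-Y)_+^2=\frac{s^3}{12}\Big(\log\frac4s+\frac{11}6\Big),
\]
while for all $s>0$,
\[
\sfE(s-|g|)_+^2\le\min\Big\{\frac{2s^3}{3\pi},\ (s-1)^2+\frac\pi2-1\Big\}.
\]
For $s\le1.9$, use $\log(4/s)+11/6>2.57>8/\pi$. For $s\ge1.9$, note that $\sfE(s-Y)_+^2-(s-1)^2=\operatorname{Var}Y-\sfE(Y-s)_+^2$ is nondecreasing, and that at $s=1.9$ it exceeds $0.66>\pi/2-1$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:marc}}\label{app:cor}

With probability tending to one, $L_n$ is bounded below and lower semicontinuous. The penalty is coercive, so a minimizer $\hat B$ exists.

Compare $\hat B$ with the exact risk minimizer $B^*\to\cB$ from Theorem~\ref{thm:gen}. The penalty of $B^*$ is $O_p(\lambda_D)$, so
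\[
L_n(\hat B)-\inf L_n+\lambda_Dh(\hat B)=O_p(\lambda_D).
\]
Thus $h(\hat B)=O_p(1)$, and Theorem~\ref{thm:gen}(ii) applies if $M_n\lambda_D=o_p(1)$. If all errors are integrable, then $M_n=O_p(1)$. Comparison with $\cB$ gives $L_n(\hat B)\le L_n(\cB)+O_p(\bar\lambda)$, and $L_n(\cB)=\inf L_n+o_p(1)$ by \eqref{eq:id} and Lemma~\ref{lem:fixed}(a). So Theorem~\ref{thm:gen}(ii) applies in this case too.

For the rate, note that $m\to\mu$ and $V\to I$. The matrix $I-\hat B$ is obtained from $V\diag(m)^{-1}(I-\cB)$ by rescaling its rows to have unit diagonal. This map is Lipschitz in $V$ near $I$, uniformly for $m$ near $\mu$, and it sends $I$ to $I-\cB$. Hence $\|\hat B-\cB\|_F\le CD_n(\hat B)$ with probability tending to one. Theorem~\ref{thm:unif}, with $t$ a large multiple of $1/n$, and comparison with $\cB$ now give
\[
c\|\hat B-\cB\|_F^2\le O_p(1/n)+C\bar\lambda\|\hat B-\cB\|_F ,
\]
which proves the rate. \qed

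\end{document}
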